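\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}

\title{How many anchors does a score-PINN need?\\ Sharp thresholds for collapse on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise score labels, called anchors, have been proposed to stop a score-PINN from collapsing to the zero field. We determine what they can guarantee at the level of the loss. We consider a smooth divergence-free drift with additive isotropic noise on a torus of dimension $d\ge2$, a smooth positive initial density, and vector-valued approximations. Among fields with spatial Lipschitz constant $L$, order $L^d$ uniformly random locations, each labeled exactly at all times, are necessary and sufficient to exclude collapse. This is the number needed without any equation. Among fields bounded by $K$, the critical value of the loss has order $K^{2-d}$, or $1/\log K$ when $d=2$. Below it, the loss controls the score error without anchors. Above it, collapse is compatible with the exact initial condition and any finite set of exact labels. Finally, we show that a label-free energy penalty controls the error in every dimension, with no bound on $K$ or $L$.
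\end{abstract}

\section{Introduction}

The score $\nabla\log p_t$ of a diffusion with divergence-free drift $f$ and unit noise solves
\[
\partial_t s=\nabla\Bigl[\tfrac12\dv s+\tfrac12|s|^2-f\cdot s\Bigr].
\]
A score-PINN fits a vector-valued network by minimizing the mean-square residual of this equation and the error in the initial condition \citep{lai,hu}. The zero field also solves the equation, and \citet{sun} observe that training can end there. They add supervised labels computed with the Bismut--Elworthy--Li (BEL) formula. In their experiments a modest number of these anchors prevents collapse, and they conclude that sparse anchors resolve the ambiguity of the objective.

We ask how far this conclusion can be strengthened into a guarantee. Our starting point is that the soft initial penalty is not the only route to collapse. In every dimension $d\ge2$, a field can have the exact initial value and an arbitrarily small residual, and yet be almost zero after an arbitrarily short time. We then obtain two results that are sharp up to constants. The first gives the number of anchor locations needed to exclude such fields. The second gives the smallest loss at which they occur, and shows that finitely many anchors do not change its order. We also identify an objective that does exclude them.

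The closest earlier result is due to \citet{wang}. They construct a scalar Hamilton--Jacobi--Bellman equation on $\mathbb R^d$ whose $L^q$ residual does not control the error when $q\le d/4$. For the mean-square loss this requires $d\ge8$, and it was one motivation for \citet{hu} to learn the score instead of the log-density. \citet{shi} show that the score equation can miss the weights of a Gaussian mixture as its modes move apart. Extending \citet{deveney}, they also bound the error of a log-density PINN, with constants that depend on bounds for the derivatives of the network. \citet{doumeche} study overfitting caused by finitely many collocation points. Our examples start at $d=2$, exist for each fixed smooth positive initial density, and concern the exactly integrated residual. To our knowledge, neither the number of anchors nor the critical loss has been determined before.

The mechanism is specific to vector-valued approximations. On gradient fields the score equation is a viscous Burgers equation \citep[see][]{sarkar}, and a small residual makes a field nearly a gradient \citep{lai}. However, the operator $\nabla\dv$ does not smooth the remaining divergence-free part $w$. After the Cole--Hopf transform, $w$ acts as an imaginary vector potential, as in \citet{hatano}, and creates mass at rate $|w|^2/2$. A tiny vortex can therefore insert a point mass at almost no cost. Singular sources in the Cole--Hopf variable are a known cause of nonuniqueness for scalar equations \citep{abdellaoui}. Here smooth vortices produce them.

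\section{Setting and main results}

\subsection{The score-PINN loss}

Let $\T=\mathbb R^d/\mathbb Z^d$, fix $T>0$, and consider
\[
dX_t=f(X_t)\,dt+dB_t,\qquad X_0\sim p_0,
\]
where $B$ is a standard Brownian motion. Throughout, $f$ is smooth, $\dv f=0$, and $p_0$ is a smooth positive probability density. After rescaling space and time, this includes the generalized ABC flow of \citet{sun}. Let $S_t$ be the semigroup of the Fokker--Planck equation $\partial_tp=\frac12\Delta p-f\cdot\nabla p$, and put $p_t=S_tp_0$. For a smooth positive probability density $\pi$, write
\[
s^\pi(t,\cdot)=\nabla\log S_t\pi .
\]
The true score is $s^*=s^{p_0}$, and $\pi\equiv1$ gives the zero field.

A \emph{field} is a smooth map $s:[0,T]\times\T\to\mathbb R^d$. Its residual is
\[
R(s)=\partial_ts-\nabla F(s),\qquad F(s)=\tfrac12\dv s+\tfrac12|s|^2-f\cdot s,
\]
and its score-PINN loss is
\begin{equation}\label{eq:loss}
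\cL(s)=\int_0^T\|R(s)(t)\|_2^2\,dt+\|s(0)-\nabla\log p_0\|_2^2 .
\end{equation}
Here $\nabla$ and the norms $\|\cdot\|_q$, $q<\infty$, refer to space. The norm $\|\cdot\|_\infty$ is taken over space and time unless a time is specified. Collocation densities bounded above and below, or another fixed weight on the initial term, change $\cL$ by at most a constant factor.

Constants may depend on $d,f,p_0,T$ and on the parameters $\pi,\delta,\eta$ of a statement. They never depend on $K$, $L$, or the anchors.

\subsection{Collapse from the exact initial condition}

For $K\ge10$, define
\[
\gamma(K)=\begin{cases}1/\log K,&d=2,\\ K^{2-d},&d\ge3.\end{cases}
\]
This is the order of the $H^1$ capacity of a ball of radius $1/K$. The following construction underlies both lower bounds. It is proved in Appendix~\ref{app:collapse}.

\begin{proposition}\label{prop:collapse}
Let $d\ge2$, let $\pi$ be a smooth positive probability density, and let $\delta\in(0,T)$ and $\eta\in(0,1)$. There is a constant $C$ such that, for every sufficiently large $K$, some field $s$ satisfies
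\[
s(0)=\nabla\log p_0,\qquad \|s\|_\infty\le K,\qquad \cL(s)\le C\gamma(K),\qquad
|s-s^\pi|\le\eta\ \text{ on }[\delta,T]\times\T .
\]
\end{proposition}

The choice $\pi\equiv1$ is collapse. Other choices give the score of an unrelated distribution.

\subsection{The number of anchors}

\citet{sun} draw anchor locations uniformly and label each at ten times. We let $x_1,\dots,x_N$ be independent and uniform on $\T$, supply exact labels at \emph{all} times, and charge the worst misfit at each location:
\[
\cA(s)=\frac1N\sum_{i=1}^N\max_{0\le t\le T}|s(t,x_i)-s^*(t,x_i)|^2 .
\]
With exact labels, $\cA$ dominates their mean-square anchor term.

\begin{theorem}[Number of anchors]\label{thm:number}
Let $d,\pi,\delta,\eta$ be as in Proposition~\ref{prop:collapse}. There are constants $c,C>0$ such that the following hold for all sufficiently large $L$.
\begin{enumerate}
\item[(a)] If $N\le cL^d$, then with probability at least $1-\eta$ there is a field with $s(0)=\nabla\log p_0$, $\|\nabla s\|_\infty\le L$, and
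\[
\cL(s)+\cA(s)\le\eta,\qquad \sup_{\delta\le t\le T}\|s(t)-s^\pi(t)\|_2\le\eta .
\]
\item[(b)] If $N\ge CL^d$, then with probability at least $1-\eta$ every field with $\|\nabla s\|_\infty\le L$ satisfies
\[
\sup_{0\le t\le T}\int_{\T}\min\{|s-s^*|^2,1\}\,dx\le4\cA(s)+\eta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:number}. Part (b) is an elementary covering bound, and it uses neither the equation nor the initial condition. Part (a) says that the two together save at most a constant factor in the number of locations.

\subsection{The critical loss}

We next bound the size of the field instead of its gradient, and ask how small the loss must be before it certifies anything.

\begin{theorem}[Critical loss]\label{thm:loss}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] There are constants $c,C>0$ such that, for all $K\ge10$, every field with $\|s\|_\infty\le K$ and $\cL(s)\le c\gamma(K)$ satisfies
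\[
\int_0^T\|s-s^*\|_2^2\,dt\le C\cL(s).
\]
\item[(b)] Let $\pi,\delta,\eta$ be as in Proposition~\ref{prop:collapse}. There are constants $c',C',K_0>0$ with the following property. For every $K\ge K_0$, every finite set of distinct points $(t_i,x_i)\in(0,T]\times\T$, and all labels with $|\hat s_i|\le c'K$, there is a field with $s(0)=\nabla\log p_0$, $s(t_i,x_i)=\hat s_i$ for all $i$, and
\[
\|s\|_\infty\le K,\qquad \cL(s)\le C'\gamma(K),\qquad
\sup_{\delta\le t\le T}\|s(t)-s^\pi(t)\|_2\le\eta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:loss}. If $\pi\ne p_0$ and $\delta,\eta$ are small, the error of the fields in (b) stays bounded away from zero as $K\to\infty$. The threshold in (a) is therefore optimal up to a constant. In this class, anchors are unnecessary below the threshold and insufficient above it.

\section{An objective that excludes collapse}

\subsection{An energy identity}

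The fields of Proposition~\ref{prop:collapse} create mass, and one scalar quantity detects this. Define the energy of the reverse-time drift by
\[
\cE(s)=\int_0^T\|s(t)-f\|_2^2\,dt .
\]
Let $k$ solve $\partial_tk+\frac12\Delta k+f\cdot\nabla k=0$ with $k_T=1/p_T$, and put $\rho_t=p_tk_t$. By the maximum principle,
\begin{equation}\label{eq:rho}
p_t/\max p_T\le\rho_t\le p_t/\min p_T .
\end{equation}

\begin{theorem}[Energy certificate]\label{thm:energy}
Let $d\ge1$ and
\[
\Lambda\ge2\sqrt{T(1+T)}\,\bigl(1+\sqrt T\|f\|_\infty\bigr)\frac{\max p_0}{\min p_T}.
\]
Every field $s$ satisfies
\begin{equation}\label{eq:energy}
\Bigl|\cE(s)-\cE(s^*)-\int_0^T\!\!\int\rho_t|s-s^*|^2\,dx\,dt\Bigr|\le\Lambda\sqrt{\cL(s)} .
\end{equation}
Consequently $s^*$ is the unique minimizer of $\mathcal J=\cE+\Lambda\sqrt{\cL}$, and
\[
\int_0^T\!\!\int p_t|s-s^*|^2\,dx\,dt\le(\max p_T)\bigl(\mathcal J(s)-\mathcal J(s^*)\bigr).
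\]
The minimum is $\mathcal J(s^*)=T\|f\|_2^2+2\int\log(p_T/p_0)\,dx$.
\end{theorem}

The proof, in Appendix~\ref{app:energy}, uses the adjoint method of \citet{evans}. The conclusion is a version, for vector fields with a nonzero residual, of the principle that a value function is extremal among subsolutions \citep{fleming}.

\subsection{Practical consequences}

{\bf Choice of penalty.}
Inequality \eqref{eq:energy} shows that a collapsed field with sufficiently small loss has \emph{more} energy than the true score. Minimizing $\mathcal J$ needs no labels or trajectories, and an admissible $\Lambda$ is known in advance because $\min p_T\ge\min p_0$. This value of $\Lambda$ can be very large when $p_0$ is concentrated.

{\bf Use of the denominator.}
The only unknown in $\mathcal J(s^*)$ is $\int\log p_T\,dx$. It depends on density values, which are estimated by the denominator of the BEL ratio.

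{\bf Noisy labels.}
Suppose every location carries the same number of Monte Carlo labels. By the triangle inequality, the root-mean-square misfit of the field in Theorem~\ref{thm:number}(a) exceeds that of the true score by at most $\sqrt\eta$.

{\bf Networks.}
Networks with a smooth nonpolynomial activation are dense in $C^2$ on compact sets \citep[Theorem~4.1]{pinkus}. Our examples can therefore be realized by sufficiently wide swish networks with inputs $(\sin2\pi x,\cos2\pi x,t)$, up to an arbitrarily small error in each stated equality and inequality.

\section{Conclusion}

For divergence-free diffusions on $\T$, $d\ge2$, the score-PINN loss does not reduce the order of the number of uniformly random anchor locations needed to exclude collapse among Lipschitz fields. Conversely, finitely many anchors do not change the order of the loss at which bounded fields can collapse. An energy penalty removes the degeneracy.

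These are statements about objectives. We do not claim that gradient descent finds our examples, and they do not contradict the experiments of \citet{sun}. They show that a guarantee for sparse anchors must use the limited resolution of the network or properties of the optimizer.

\appendix

\section{Preliminaries}

\subsection{Standard estimates}

We use four standard facts about smooth functions.

\paragraph{(E1) Gradient bound.}
If $h>0$ solves $\frac12\Delta h+b\cdot\nabla h+Uh=0$ on $\T$, with $|b|\le a$ and $|U|\le a^2$, then $|\nabla h|\le C_d\,a\,h$. To see this, lift to $\mathbb R^d$, rescale to $a=1$, and combine Harnack's inequality with the interior $W^{2,q}$ estimate for $q>d$ \citep[Theorems~8.20 and~9.11]{gt}.

\paragraph{(E2) Oscillation bound.}
If $\Delta v=\dv e$ in $B_{2r}$, then
\[
\operatorname{osc}_{B_r}v\le C_d\bigl(r^{1-d/2}\|\nabla v\|_{L^2(B_{2r})}+r\|e\|_\infty\bigr).
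\]
This follows from \citet[Theorem~8.17]{gt} and Poincar\'e's inequality.

\paragraph{(E3) Capacity bound.}
For $d\ge2$ and $K\ge10$, the average of $g$ over a ball of radius $1/K$ is at most $C_d\gamma(K)^{-1/2}\|g\|_{H^1(\T)}$ in absolute value. For $d\ge3$, use H\"older's inequality and $H^1\subset L^{2d/(d-2)}$. For $d=2$, use $\|g\|_q\le C\sqrt q\,\|g\|_{H^1}$ with $q=\log K$.

\paragraph{(E4) Parabolic bound.}
If $\partial_tg=\frac12\Delta g+b\cdot\nabla g+Ug+G$ on $[0,T]\times\T$ and $g(0)=0$, then
\[
\|g\|_\infty+\|\nabla g\|_\infty\le C\sup_t\|G(t)\|_{2d},
\]
where $C$ depends only on $d$, $T$, and bounds for $|b|$ and $|U|$. This follows from Duhamel's formula, the estimate $\|e^{t\Delta/2}G\|_{C^1}\le Ct^{-3/4}\|G\|_{2d}$, and the singular Gronwall inequality \citep[Lemma~7.1.1]{henry}.

\subsection{Divergence-free perturbations}

\begin{lemma}\label{lem:ch}
Let $\bar s$ and $w$ be fields with $\dv w=0$, and let $v$ and $V$ be smooth functions. Put $b=\bar s-f$, $h=\exp v$, and $s=\bar s+w+\nabla v$. Then $\partial_tv=F(s)-F(\bar s)+V$ if and only if
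\begin{equation}\label{eq:ch}
\partial_th=\tfrac12\Delta h+(b+w)\cdot\nabla h+Uh,\qquad U=b\cdot w+\tfrac12|w|^2+V .
\end{equation}
In that case $R(s)=R(\bar s)+\partial_tw+\nabla V$.
\end{lemma}

\begin{proof}
Expanding $F$ gives
\[
F(s)-F(\bar s)=\tfrac12\bigl(\Delta v+|\nabla v|^2\bigr)+(b+w)\cdot\nabla v+b\cdot w+\tfrac12|w|^2,
\]
and $\Delta h/h=\Delta v+|\nabla v|^2$. The last claim follows from
$R(s)-R(\bar s)=\partial_tw+\nabla[\partial_tv-F(s)+F(\bar s)]$.
\end{proof}

For $d\ge2$, fix $\chi\in C_c^\infty(B_1)$ equal to $1$ near the origin. Define a matrix-valued function $E$ by
\[
(E(x)a)_i=\frac1{d-1}\sum_{j=1}^d\partial_j\bigl[\chi(x)(a_ix_j-a_jx_i)\bigr],\qquad a\in\mathbb R^d .
\]
Then $E$ is supported in $B_1$ and $E(0)=I$. By antisymmetry, $\dv(Ea)=0$ for every $a$.

\section{Proofs of the theorems}

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

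Fix $M>\max(p_0/\pi)$. We will add approximately the positive function $M\pi-p_0$ to the density, one point mass at a time. The result is close to $M\pi$, which has the same score as $\pi$.

Divide $\T$ into $J$ equal cubes with centers $y_j$, and let $m_j>0$ be the integral of $M\pi-p_0$ over the $j$th cube. Thus $\sum_jm_j=M-1$. Let $0<\tau\le\min(1,\delta/2)$, $\theta=\tau/J$, and $I_j=[(j-1)\theta,j\theta]$. Let $0<r\le1/10$ and $\kappa=\gamma(1/r)$. In Steps 1--3, constants do not depend on $J$, $\tau$, or $r$.

\paragraph{Step 1: the vortices.}
Fix a divergence-free $W\in C_c^\infty(B_1;\mathbb R^d)$ with $\|W\|_2=1$, and $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$. Put $W_r(x)=\kappa^{1/2}r^{-d/2}W(x/r)$, so that
\[
\|W_r\|_2^2=\kappa,\qquad \|W_r\|_\infty\le C/r .
\]
For amplitudes $\alpha_j$ to be chosen, set
\[
w(t,x)=\alpha_j\,\zeta(t/\theta-j+1)\,W_r(x-y_j)\quad\text{for }t\in I_j,
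\]
and $w=0$ for $t\ge\tau$. Let $h$ solve the linear equation
\begin{equation}\label{eq:pump}
\partial_th=\tfrac12\Delta h+(w-f)\cdot\nabla h+\bigl(\tfrac12|w|^2-f\cdot w\bigr)h,\qquad h(0)=p_0 .
\end{equation}
The zeroth-order coefficient is at least $-\frac12\|f\|_\infty^2$. By the maximum principle,
\[
h\ge c_0:=\exp\bigl(-\tfrac12T\|f\|_\infty^2\bigr)\min p_0>0
\]
for all amplitudes. Define $s=w+\nabla\log h$. Then $s(0)=\nabla\log p_0$, and Lemma~\ref{lem:ch} with $\bar s=0$ and $V=0$ gives
\begin{equation}\label{eq:pumpres}
\partial_t\log h=F(s),\qquad R(s)=\partial_tw .
\end{equation}

\paragraph{Step 2: each vortex creates the required mass.}
Choose a Lipschitz function $0\le\psi\le1$ that equals $1$ on $B_r(y_j)$. For $d\ge3$, let it decrease linearly to zero at radius $2r$. For $d=2$, let it decrease linearly in $\log|x-y_j|$ to zero at radius $\sqrt r$. With $\omega=\int\psi^2$, in both cases
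\[
\int|\nabla\psi+\psi f|^2\le C_0\kappa,\qquad cr^d\le\omega\le Cr^{1/2}\kappa .
\]
For $t\in I_j$ we have $\psi=1$ on the support of $w$. Hence $\int\psi^2w\cdot\nabla\log h=\int w\cdot\nabla\log h=0$, and so $\int\psi^2|s|^2\ge\|w\|_2^2$. We test the equation for $\log h$ against $\psi^2$, as in the variational principle of \citet{dv}:
\[
\frac d{dt}\int\psi^2\log h
=\int\Bigl[\tfrac12\psi^2|s|^2-\psi s\cdot(\nabla\psi+\psi f)\Bigr]
\ge\tfrac14\|w\|_2^2-C_0\kappa .
\]
Let $\bar\alpha=2\sqrt{C_0+1}$. If $\alpha_j=\bar\alpha$, the integral of the right side over $I_j$ equals $\theta\kappa$. Write $m(t)=\int h(t)$. Jensen's inequality and $h\ge c_0$ then give
\[
m(j\theta)\ge\omega\exp\Bigl(\frac1\omega\int\psi^2\log h(j\theta)\Bigr)
\ge c_0\,\omega\exp(\theta\kappa/\omega)\ge cr^d\exp(c\theta r^{-1/2}).
\]
This exceeds $M$ for all $r\le r_0(\theta)$, whatever the earlier amplitudes are. If instead $\alpha_j=0$, mass is conserved on $I_j$. Since $m(j\theta)$ depends continuously on $\alpha_j$, we can choose $\alpha_1,\dots,\alpha_J\in[0,\bar\alpha]$ successively so that
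\begin{equation}\label{eq:mass}
m(j\theta)-m((j-1)\theta)=m_j,\qquad j=1,\dots,J .
\end{equation}
In particular $m(\tau)=M$.

\paragraph{Step 3: the mass appears in the right place.}
Integrating \eqref{eq:pump} gives $m'\ge\frac14\int|w|^2h-\|f\|_\infty^2m$. Together with $m(\tau)=M$ and the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{eq:moments}
\sup_{t\le\tau}m(t)\le C,\qquad \int_0^\tau\!\!\int|w|^2h\le C,\qquad \int_0^\tau\!\!\int(1+|w|)h\le C\sqrt\tau .
\end{equation}
Let $\|\varphi\|_{C^2}\le1$ and $\varphi_j=\varphi-\varphi(y_j)$. For $t\in I_j$ we have $|\varphi_j|\le Cr$ on the support of $w$. Thus \eqref{eq:pump} gives
\[
\Bigl|\frac d{dt}\int\varphi_jh\Bigr|\le Cr\int|w|^2h+C\int(1+|w|)h .
\]
Integrate over $I_j$, sum over $j$, and use \eqref{eq:mass} and \eqref{eq:moments}:
\[
\Bigl|\int\varphi\,h(\tau)-\int\varphi\,p_0-\sum_jm_j\varphi(y_j)\Bigr|\le C(r+\sqrt\tau).
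\]
The sum differs from $\int\varphi(M\pi-p_0)$ by at most $CJ^{-1/d}$. Let $\|\cdot\|_*$ be the norm dual to $C^2$. Since $\|S_\tau\pi-\pi\|_*\le C\tau$, we obtain
\[
\|h(\tau)-MS_\tau\pi\|_*\le C\bigl(J^{-1/d}+\sqrt\tau+r\bigr).
\]
For $t\in[\delta,T]$ we have $h(t)-MS_t\pi=S_{t-\tau}(h(\tau)-MS_\tau\pi)$ and $t-\tau\ge\delta/2$. The kernel of the semigroup is smooth at positive times, so
\[
\|h(t)-MS_t\pi\|_{C^1}\le C\bigl(J^{-1/d}+\sqrt\tau+r\bigr).
\]
Also $S_t\pi\ge\min\pi>0$. We can therefore fix $J$ large and $\tau$ small so that $|s-s^\pi|\le\eta$ on $[\delta,T]\times\T$ for all small $r$. From now on, constants may depend on these $J$ and $\tau$.

\paragraph{Step 4: loss and amplitude.}
By \eqref{eq:pumpres},
\[
\cL(s)\le J\bar\alpha^2\theta^{-1}\|\zeta'\|_2^2\,\kappa\le C\gamma(1/r).
\]
Let $A=\|s\|_\infty$, which is finite, and let $z=\partial_t\log h=F(s)$. Since $\partial_ts=\nabla z+\partial_tw$, differentiation gives
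\[
\partial_tz=\tfrac12\Delta z+(s-f)\cdot\nabla z+(s-f)\cdot\partial_tw .
\]
We have $z(0)=F(\nabla\log p_0)$ and $\int_0^T\|\partial_tw(t)\|_\infty\,dt\le C/r$. The maximum principle yields $\|z\|_\infty\le C(1+A)/r$. At each fixed time, \eqref{eq:pump} is the elliptic equation
\[
\tfrac12\Delta h+(w-f)\cdot\nabla h+\bigl(\tfrac12|w|^2-f\cdot w-z\bigr)h=0 .
\]
Estimate (E1) gives $A\le C(1/r+\sqrt{A/r})$, and hence $A\le C_1/r$. Taking $r=C_1/K$ completes the proof, because $\gamma(K/C_1)\le C\gamma(K)$ for large $K$. \qed

\subsection{Proof of Theorem~\ref{thm:number}}\label{app:number}

\paragraph{Part (a).}
By Proposition~\ref{prop:collapse}, fix a field $\bar s$ with $\bar s(0)=s^*(0)$, $\cL(\bar s)\le\eta/4$, and $|\bar s-s^\pi|\le\eta/2$ for $t\ge\delta$. This field does not depend on $N$ or $L$, and the constants below may depend on it.

Let $0<\ell<1/4$ and suppose $\phi:=N\ell^d\le1$. Call $x_i$ \emph{isolated} if no other location lies within distance $2\ell$. The expected fraction of nonisolated locations is at most $C\phi$. By Markov's inequality, this fraction is at most $C\phi/\eta$ with probability at least $1-\eta$. We work on that event and define
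\[
w(t,x)=\sum_{i\text{ isolated}}E\Bigl(\frac{x-x_i}\ell\Bigr)(s^*-\bar s)(t,x_i).
\]
The summands have disjoint supports, of total volume at most $C\phi$. Moreover,
\[
\dv w=0,\qquad w(0)=0,\qquad |w|+|\partial_tw|\le C,\qquad|\nabla w|\le C/\ell .
\]

We add a gradient correction that cancels every new term in the residual except $\partial_tw$. Let $h$ solve \eqref{eq:ch} with $b=\bar s-f$, $V=0$, and $h(0)=1$. Put $s=\bar s+w+\nabla\log h$. Then $s(0)=s^*(0)$, and Lemma~\ref{lem:ch} gives
\[
\cL(s)\le2\cL(\bar s)+2\int_0^T\|\partial_tw\|_2^2\,dt\le\eta/2+C\phi .
\]
The coefficients $b+w$ and $U$ are uniformly bounded, and $U$ vanishes where $w$ does. Apply (E4) to $h-1$, whose source term is $U$:
\[
\|h-1\|_\infty+\|\nabla h\|_\infty\le C\phi^{1/(2d)} .
\]
Next apply (E4) to $\partial_jh$. Its source term $\partial_j(b+w)\cdot\nabla h+(\partial_jU)h$ is bounded by $C/\ell$, so $\|\nabla^2h\|_\infty\le C/\ell$. For $\phi$ below a fixed constant we have $h\ge1/2$, and therefore
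\[
\|\nabla\log h\|_\infty\le C\phi^{1/(2d)},\qquad\|\nabla s\|_\infty\le C_2/\ell .
\]

At an isolated location, $s-s^*=\nabla\log h$ at all times. At the other locations, $|s-s^*|\le C$. It follows that
\[
\cA(s)\le C\phi^{1/d}+C\phi/\eta,\qquad \sup_t\|s(t)-\bar s(t)\|_2\le C\phi^{1/(2d)} .
\]
Take $\ell=C_2/L$. If $N\le cL^d$, then $\phi\le cC_2^d$, and all the claims hold when $c$ is small enough.

\paragraph{Part (b).}
Put $e=s-s^*$. For $L\ge1$, $e(t)$ is $CL$-Lipschitz. Divide $\T$ into $n^d$ equal cubes, with $n=\lceil C_3L\rceil$ and $C_3$ so large that $|e(t,x)-e(t,y)|^2\le\eta/4$ within each cube. Call a cube $Q$ \emph{good} if it contains at least $N|Q|/2$ locations. For a good cube,
\[
\int_Q|e(t)|^2\le\frac4N\sum_{x_i\in Q}|e(t,x_i)|^2+\frac\eta2|Q| .
\]
By Chebyshev's inequality, a cube fails to be good with probability at most $4n^d/N$. If $N\ge8n^d/\eta^2$, Markov's inequality shows that such cubes have total volume at most $\eta/2$ with probability at least $1-\eta$. This event does not depend on $s$ or $t$. Summing over the cubes proves the claim. \qed

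\subsection{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

\paragraph{Part (a).}
Write $\gamma=\gamma(K)$ and $\varepsilon^2=\cL(s)\le c\gamma$, where $c\le1$ will be chosen below. Put $e=s-s^*$ and $R=R(s)$, so that $\|e\|_\infty\le CK$.

Take the orthogonal decompositions $e=\nabla v+w$ and $R=\nabla V+R^\perp$, where $w$ and $R^\perp$ are divergence-free and $\int V\,dx=0$. The identity $\partial_te=\nabla[F(s)-F(s^*)]+R$ gives $\partial_tw=R^\perp$. Hence
\begin{equation}\label{eq:w}
\sup_t\|w(t)\|_2\le C\varepsilon .
\end{equation}
By adding a function of time to $v$, we may also arrange that $\partial_tv=F(s)-F(s^*)+V$ and $\int v(0)=0$. Then $h=\exp v$ solves \eqref{eq:ch} with $b=s^*-f$. Put $g=h-1$.

We first bound the height of $h$. We have $\Delta v=\dv e$ and $\nabla v=e-w$. By (E2) and \eqref{eq:w}, the oscillation of $v(t)$ on any ball of radius $1/K$ is at most
\[
C\bigl(1+K^{d/2-1}\varepsilon\bigr)\le C .
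\]
Thus the maximum of $h(t)$ is at most a constant times its average over one such ball. By (E3),
\begin{equation}\label{eq:H}
H(t):=1+\|h(t)\|_\infty\le C\bigl(1+\gamma^{-1/2}\|g(t)\|_{H^1}\bigr).
\end{equation}
At time zero, $\|v(0)\|_{H^1}\le C\varepsilon$. The oscillation bound and (E3) give $\|v(0)\|_\infty\le C(1+\gamma^{-1/2}\varepsilon)\le C$.

Now let $\Psi=\frac12g^2+(g-v)$ and $Y(t)=\int\Psi\,dx$. Since $g\ge v$, we have $\Psi\ge\frac12g^2$. The bounds on $v(0)$ give $Y(0)\le C\varepsilon^2$. From \eqref{eq:ch},
\[
\partial_t\Psi=\tfrac12\Delta\Psi+(b+w)\cdot\nabla\Psi-\tfrac12|\nabla g|^2-\tfrac12|\nabla v|^2+Ug(1+h).
\]
Let $\beta(t)=\varepsilon+\|R(t)\|_2$. Then $\int_0^T\beta^2\le C\varepsilon^2$, and Poincar\'e's inequality and \eqref{eq:w} give $\|V+b\cdot w\|_2\le C\beta$. Also $|g|\le H$, and $\dv(b+w)=\dv s^*$ is bounded. Integrating over $\T$ yields
\[
Y'+\tfrac12\|\nabla g\|_2^2+\tfrac12\|\nabla v\|_2^2\le CY+C\beta H\|g\|_2+C\varepsilon^2H^2 .
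\]
By \eqref{eq:H} and Young's inequality,
\[
C\beta H\|g\|_2\le\tfrac14\|g\|_{H^1}^2+C\beta^2+C(1+\beta^2/\gamma)\|g\|_2^2 .
\]
If $c$ is small enough, \eqref{eq:H} also gives $C\varepsilon^2H^2\le C\varepsilon^2+\frac14\|g\|_{H^1}^2$. Therefore
\[
Y'+\tfrac12\|\nabla v\|_2^2\le C\beta^2+C(1+\beta^2/\gamma)Y .
\]
Since $\int_0^T(1+\beta^2/\gamma)\,dt\le C$, Gronwall's inequality gives $\int_0^T\|\nabla v\|_2^2\,dt\le C\varepsilon^2$. Together with \eqref{eq:w}, this proves (a).

\paragraph{Part (b).}
Let $c'=(1+2\|E\|_\infty)^{-1}$. Let $\bar s$ be the field of Proposition~\ref{prop:collapse} with $c'K$ and $\eta/2$ in place of $K$ and $\eta$. Then $\cL(\bar s)\le C\gamma(K)$. Fix $\xi\in C_c^\infty(-1,1)$ with $0\le\xi\le1$ and $\xi(0)=1$. Put $s=\bar s+w$, where
\[
w(t,x)=\sum_i\xi\Bigl(\frac{t-t_i}\ell\Bigr)E\Bigl(\frac{x-x_i}\ell\Bigr)\bigl(\hat s_i-\bar s(t_i,x_i)\bigr).
\]
For small $\ell$, the summands have disjoint supports and vanish at $t=0$. Thus $s$ has the exact initial value, fits every label, and satisfies $\|s\|_\infty\le K$. Because $\dv w=0$, no second derivative of $w$ enters the residual:
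\[
R(s)-R(\bar s)=\partial_tw-\nabla\bigl[(\bar s-f)\cdot w+\tfrac12|w|^2\bigr].
\]
Keep $K$ and the anchors fixed, and let $\ell\to0$. The right side is $O(1/\ell)$ and is supported on a space-time set of measure $O(\ell^{d+1})$. Its squared $L^2$ norm is $O(\ell^{d-1})$, which tends to zero. Likewise $\sup_t\|w(t)\|_2\to0$. A sufficiently small $\ell$ proves (b) with $C'=2C$. \qed

\subsection{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

Put $b=s^*-f$, $e=s-s^*$, and
\[
G=F(s)-F(s^*)=\tfrac12\dv e+b\cdot e+\tfrac12|e|^2 .
\]
Then $\partial_te=\nabla G+R(s)$ and $2\int_0^T\!\int G=\cE(s)-\cE(s^*)$. Define
\[
q=\rho b-\tfrac12\nabla\rho=\tfrac12(k\nabla p-p\nabla k)-f\rho,\qquad j_t=\int_t^Tq_u\,du .
\]
The equations for $p$ and $k$ give $\partial_t\rho=\dv q$. Since $\rho_T=1$, we have $\dv j_t=1-\rho_t$. Integration by parts gives $\int q\cdot e=\int\rho(G-\frac12|e|^2)$, so
\[
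\frac d{dt}\int j\cdot e=-\int q\cdot e+\int(\rho-1)G+\int j\cdot R(s)
=\tfrac12\int\rho|e|^2-\int G+\int j\cdot R(s).
\]
Integrating in time and using $j_T=0$, we obtain the exact identity
\begin{equation}\label{eq:identity}
\cE(s)-\cE(s^*)=\int_0^T\!\!\int\rho|e|^2+2\int j_0\cdot e(0)+2\int_0^T\!\!\int j\cdot R(s).
\end{equation}

It remains to bound $j$. The maximum principle gives $p\le\max p_0$ and $0<k\le1/\min p_T$. Since $\dv f=0$, the usual energy identities give
\[
\int_0^T\|\nabla p\|_2^2\,dt\le\|p_0\|_2^2,\qquad\int_0^T\|\nabla k\|_2^2\,dt\le\|1/p_T\|_2^2 .
\]
The space-time $L^2$ norm of $q$ is therefore at most
\[
D=(1+\sqrt T\|f\|_\infty)\frac{\max p_0}{\min p_T},
\]
and $\|j_t\|_2\le\sqrt T\,D$. By the Cauchy--Schwarz inequality, the sum of the last two terms in \eqref{eq:identity} is at most $2\sqrt{T(1+T)}\,D\sqrt{\cL(s)}$ in absolute value. This proves \eqref{eq:energy}.

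The error bound and the uniqueness of the minimizer follow from \eqref{eq:energy}, \eqref{eq:rho}, and $\cL(s^*)=0$. Finally,
\[
\frac d{dt}\int\log p_t=\int F(s^*)=\tfrac12\bigl(\|s^*-f\|_2^2-\|f\|_2^2\bigr),
\]
which gives the value of $\mathcal J(s^*)$. \qed

\end{document}
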